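# A Short Proof of a Corrected Formation Bound for Zeroth-Order Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the formation theorem of Michael, Zelazo, Wood, Manzie and Shames for agents that optimise a time-varying function from its values. The theorem is false as printed, as a four-agent example shows. After capping one weight in the controller and adding two hypotheses that exclude stalling, we prove its full conclusion by a single chain of inequalities, with an explicit rate. The capped controller is distributed and still tracks the minimisers. We also correct the accompanying gradient estimation and tracking bounds.

## I. INTRODUCTION

A group of agents that can only sample a field may estimate its gradient by comparing readings. The estimate is useful when neighbours are close together and not collinear, so each agent must divide its effort between descending the field and holding a formation. Michael et al. [1] propose a local rule for this division. Their Theorem 2, which we take as their main theorem, asserts that the formation potential eventually stays below a level chosen by the designer. Their Theorem 1 bounds the estimation error, and their Proposition 1 bounds the tracking error.

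The closest subsequent work is by the same authors [2]. It adopts a different controller, assumes the Polyak-Łojasiewicz (PL) inequality for the potential, and studies the sum of field and potential. Linear convergence under the PL inequality is due to Polyak [3], see also [4], and inexact time-varying versions appear in [1], [2], [5]. The estimator is a simplex gradient, for which several error bounds are compared in [6]. Separating the shape of a formation from its motion along the gradient is an established idea [7], and our cap is a form of gradient clipping [8]. We know of no earlier correction to [1].

In this paper, we do not prove [1, Theorem 2] as printed, because it is false for every choice of its comparison function and admissible step sizes. We prove the same conclusion for a capped controller under two added hypotheses, and weaker bounds for the original controller. The proof starts with the standard completion of the square, as in [1]. It then sums over the agents and applies Polyak's argument once. It needs no estimates for individual potentials, no case distinction, no comparison function and no state-dependent step size.

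Section II fixes the model, and Section III treats gradient estimation. Section IV states the formation and tracking results, which are proved in the Appendix. Section V gives the counterexamples, and Section VI concludes.

## II. PROBLEM FORMULATION

Agents $i=1,\dots,n$ have positions $x_k^i\in\mathbb R^d$, stacked as $x_k$, and move by
$$x_{k+1}^i=x_k^i+u_k^i. \tag{1}$$
Agent $i$ reads $y_k^i=f_k(x_k^i)$ and exchanges readings and positions with its neighbours $\mathcal N^i$. The field $f_k$ has minimum value $f_k^*$, attained on a nonempty set $\mathcal X_k^*$. The following assumptions are those of [1].

**Assumption 1** (Network). The graph is undirected and connected, and every agent has at least $d$ neighbours.

**Assumption 2** (Smoothness). Each $f_k$ has an $L$-Lipschitz gradient.

**Assumption 3** (PL inequality). For some $s>0$, $\|\nabla f_k(x)\|^2\ge 2s(f_k(x)-f_k^*)$ for all $x$ and $k$.

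**Assumption 4** (Drift). For some $\eta_0,\eta^*>0$, $|f_{k+1}-f_k|\le\eta_0$ everywhere and $|f_{k+1}^*-f_k^*|\le\eta^*$. We write $\eta=\eta_0+\eta^*$.

Integration along a segment shows that any function $h$ with an $L_h$-Lipschitz gradient satisfies
$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le \tfrac{L_h}{2}\|y-x\|^2. \tag{2}$$

**Problem 1.** Choose the inputs from local information so that the formation error eventually stays below a prescribed level, and every agent eventually stays within a fixed distance of $\mathcal X_k^*$.

## III. ZEROTH ORDER NETWORK

Fix $i$ and $k$. For $j\in\mathcal N^i$, put $\xi_j=x_k^j-x_k^i$ and $v_j=\xi_j/\|\xi_j\|$. When the $\xi_j$ are nonzero and span $\mathbb R^d$, the estimate of [1] is
$$\Lambda^i(x_k)=A^{-1}\sum_{j\in\mathcal N^i}\frac{y_k^j-y_k^i}{\|\xi_j\|}\,v_j,\qquad A=\sum_{j\in\mathcal N^i}v_jv_j^T. \tag{3}$$
Otherwise we set $\Lambda^i(x_k)=0$.

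In the plane, let $\bar v$ be $v$ rotated by a right angle, and let $\omega_{jl}=\langle v_j,\bar v_l\rangle=-\omega_{lj}$. For $\omega_{jl}\neq0$, define
$$\delta_{jl}=\frac{L}{|\omega_{jl}|}\max_\pm\|\xi_j\pm\xi_l\|.$$
Theorem 1 of [1] bounds the estimation error by $\min_{j,l}\delta_{jl}$. This can fail with three neighbours (Example 2). A valid bound is half of a weighted mean.

**Theorem 1.** *Let $d=2$, let Assumption 2 hold, and let the $\xi_j$ be nonzero and span the plane. Then*
$$\|\Lambda^i(x_k)-\nabla f_k(x_k^i)\|\le\frac12\,\frac{\sum\omega_{jl}^2\,\delta_{jl}}{\sum\omega_{jl}^2}, \tag{4}$$
*where the sums run over the pairs $j<l$ with $\omega_{jl}\ne0$.*

*Proof.* By (2) and (3), the error $e=\Lambda^i(x_k)-\nabla f_k(x_k^i)$ satisfies $Ae=\sum_j\epsilon_jv_j$ with $|\epsilon_j|\le\frac L2\|\xi_j\|$. Multiplying by $\operatorname{adj}A=\sum_l\bar v_l\bar v_l^T$ gives
$$(\det A)\,e=\sum_{j<l}\omega_{jl}(\epsilon_j\bar v_l-\epsilon_l\bar v_j).$$
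Here $\det A=\frac12\operatorname{tr}(A\operatorname{adj}A)=\sum_{j<l}\omega_{jl}^2$, and
$$\|\epsilon_j\bar v_l-\epsilon_l\bar v_j\|^2\le\tfrac{L^2}{4}\big(\|\xi_j\|^2+\|\xi_l\|^2+2|\langle\xi_j,\xi_l\rangle|\big)=\tfrac{L^2}{4}\max_\pm\|\xi_j\pm\xi_l\|^2 .$$
The triangle inequality gives (4). ∎

The identity for $e$ is the planar case of the classical formula, going back to Jacobi, that expresses a least squares solution as an average over square subsystems [9].

**Remark 1.** With two neighbours, (4) is half the bound of [1], an improvement already noted there. With more, the agent can select the pair minimising $\delta_{jl}$ from positions alone and use only that pair in (3). Its error is then at most $\frac12\min_{j,l}\delta_{jl}$.

## IV. OPTIMIZATION IN FORMATION

**Definition 1.** A *formation potential* is a sum $\phi=\sum_i\phi^i$ of nonnegative functions, such that $\nabla\phi$ is $L_\phi$-Lipschitz and agent $i$ can evaluate $\phi^i$ and $\nabla_i\phi$ from its own and its neighbours' positions.

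In [1], each $\phi^i$ is also required to be Morse with a unique minimum. Our proofs do not use this, and our counterexample can be chosen to satisfy it.

Write $g_k^i=\nabla_i\phi(x_k)$ and $q_k^i=\Lambda^i(x_k)-g_k^i$. The control law of [1] is
$$u_k^i=-\alpha_k^ip_k^i,\qquad p_k^i=g_k^i+\lambda_k^iq_k^i,\qquad\lambda_k^i\in[0,1]. \tag{5}$$
Given thresholds $\Phi^i>0$ with sum $\Phi$, a constant $c>0$ and a class $\mathcal K$ function $\sigma$, the weights and steps in [1] are
$$\lambda_k^i=\min\left(1,\frac{\|g_k^i\|}{\|q_k^i\|}\frac{\sigma(\Phi^i)}{\sigma(\phi^i(x_k))}\right), \tag{6}$$
$$0<\alpha_k^i\le\min\left(\frac1{L_\phi},\frac1L,\frac{2c}{\|q_k^i\|^2}\right). \tag{7}$$
We read a positive number divided by zero as $+\infty$, and take (6) to be zero when $g_k^i=0$. Theorem 2 of [1] claims stability, which its proof treats as boundedness of $\phi(x_k)$, and the existence of $k_0$ with
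$$\phi(x_k)\le\Phi+c\qquad\text{for all }k\ge k_0. \tag{8}$$

Two obstructions are immediate. First, (7) permits steps so small that the total distance travelled is negligible, so we will require a divergent sum of step sizes. Second, every critical point of $\phi$ is a fixed point of (5)–(7), so we add the following assumption.

**Assumption 5.** There are $\mu\in(0,L_\phi]$ and $b\in[0,\Phi)$ such that
$$\|\nabla\phi(x)\|^2\ge2\mu(\phi(x)-b) \tag{9}$$
on the set $S=\{x:\phi(x)\le\max(\phi(x_0),\Phi)\}$.

**Remark 2.** If $S$ is compact, Assumption 5 says exactly that $S$ has no critical point with $\phi\ge\Phi$. Indeed, (9) excludes such points. Conversely, if there are none, choose $b<\Phi$ above all critical values on $S$. Then $\|\nabla\phi\|$ is bounded away from zero on $S\cap\{\phi\ge b\}$, and any small $\mu$ works.

The assumption also holds for the displacement potential with target positions $z^i$,
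$$\phi^i(x)=\sum_{j\in\mathcal N^i}\|w^i-w^j\|^2,\qquad w^i=x^i-z^i. \tag{10}$$
Here $\phi=2w^T(\mathcal L\otimes I)w$, where $\mathcal L$ is the graph Laplacian. Thus (9) holds everywhere, with $b=0$ and $\mu$ equal to four times the smallest positive eigenvalue of $\mathcal L$.

Claim (8) fails even when both obstructions are removed (Example 1). We repair it by giving each agent a fixed allowance for departing from the formation gradient,
$$r_i=\sqrt{2\mu(1-b/\Phi)\,\Phi^i},\qquad\text{so that}\qquad\sum_ir_i^2=2\mu(\Phi-b).$$

**Theorem 2.** *Let $\phi$ be a formation potential satisfying Assumption 5. Let the agents follow (1) and (5), with $0<a_k\le\alpha_k^i\le1/L_\phi$ and*
$$\lambda_k^i\|q_k^i\|\le r_i\sqrt{a_k/\alpha_k^i}. \tag{11}$$
*Then $x_k\in S$ for all $k$, and*
$$\phi(x_k)-\Phi\le(\phi(x_0)-\Phi)\prod_{m<k}(1-\mu a_m). \tag{12}$$
*In particular, if $\sum_ka_k=\infty$, then (8) holds for every $c>0$.*

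*Proof.* See Appendix A. ∎

**Remark 3.** To enforce (11), add $r_i\sqrt{a_k/\alpha_k^i}/\|q_k^i\|$ as a third entry of the minimum in (6). Once $r_i$ and $a_k$ are fixed at design time, this is a local computation. The last restriction in (7) is unnecessary, so a common constant step is allowed. The theorem holds in every dimension and for arbitrary vectors $\Lambda^i$, including while the agents are collinear.

Theorem 2 also gives bounds for the unmodified controller.

**Corollary 1.** *Let (9) hold everywhere with $b=0$. Let the agents follow (5)–(7), with $\alpha_k^i\ge a>0$.*

1. *For every $\sigma$, $\limsup_k\phi(x_k)\le nc/(\mu a)$. Hence (8) holds if $nc\le\mu a\Phi$.*
2. *If $\sigma(t)=\sqrt t$, $\alpha_k^i\le\kappa a$ and $\|\nabla_i\phi\|^2\le2K\phi^i$ for some $\kappa,K>0$, then $\limsup_k\phi(x_k)\le\kappa K\Phi/\mu$.*

*Proof.* The quantity $\alpha_k^i(\lambda_k^i)^2\|q_k^i\|^2$ is at most $2c$ by (7). In the second case it is at most $2\kappa aK\Phi^i$ by (6). Apply Theorem 2 with $a_k=a$, and with the thresholds replaced by $c/(\mu a)$ and $\kappa K\Phi^i/\mu$ respectively. ∎

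For (10), the Cauchy–Schwarz inequality gives $K=8\max_i|\mathcal N^i|$.

Setting $\lambda_k^i=0$ would satisfy (11) while ignoring the field. The next result shows that the largest permitted weights solve Problem 1. Unlike the analysis in [1], it does not assume that the estimates $\Lambda^i(x_k)$ remain bounded.

**Proposition 1.** *Let Assumptions 1–5 hold, and let $\phi$ be invariant under a common translation of the agents. Take $\alpha_k^i=\alpha\in(0,\min(1/L,1/L_\phi)]$ and $\lambda_k^i=\min(1,r_i/\|q_k^i\|)$. Suppose that, whenever $\phi\le\Phi+c$, each agent is within distance $R$ of the centroid and has estimation error at most $\delta$. Put*
$$r=\min_ir_i,\qquad E=\delta+LR+\sqrt{2L_\phi(\Phi+c)}.$$
*Then, for every $i$ and all large $k$,*
$$\operatorname{dist}(x_k^i,\mathcal X_k^*)\le R+\frac1s\sqrt{\Big(E+\frac{4\eta}{\alpha r}\Big)^2+2s\eta+s\alpha E^2}. \tag{13}$$

*Proof.* See Appendix B. ∎

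For example, take (10) in the plane, with a target in which each agent's offsets to its neighbours are nonzero and span $\mathbb R^2$. Connectivity supplies $R$. For small $\Phi+c$, Theorem 1 and continuity supply $\delta$.

## V. EXAMPLES

All three examples are exact. They use static fields in the plane, so Assumption 4 holds for any positive $\eta_0,\eta^*$. We write $e_1,e_2$ for the standard basis.

**Example 1** (Failure of [1, Theorem 2]). Join agents $1,2,3,4$ in a cycle, place them at $e_1,e_2,-e_1,-e_2$, and let $f(u,v)=2u^2+v^2$. Assumptions 1–4 hold, and (3) gives
$$\Lambda^1=-\Lambda^3=e_1,\qquad\Lambda^2=-\Lambda^4=-e_2.$$
For $t>0$, take the targets $z^1=-z^3=(1+t)e_1$ and $z^2=-z^4=e_2$. Let $\phi^i$ be (10) plus $\theta\|w^i\|^2$, where $\theta\ge0$. The choice $\theta=0$ gives the usual displacement potential. For $\theta>0$, each $\phi^i$ is a positive definite quadratic form in its local errors, so it is Morse with a unique minimum. In both cases $\phi$ is a convex quadratic with minimum zero, and Assumption 5 holds.

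With $\beta=(8+2\theta)t$, the initial values are
$$\phi^1=\phi^3=(2+\theta)t^2,\qquad g^1=-g^3=-\beta e_1,$$
$$\phi^2=\phi^4=2t^2,\qquad g^2=g^4=0.$$
Choose $\Phi^1=\Phi^3=(2+\theta)t^2$ and $\Phi^2=\Phi^4=t^2$. Rule (6) gives agents 2 and 4 zero weight, so $p^2=p^4=0$. Agent 1 is at its threshold and has $q^1=(1+\beta)e_1$. Therefore
$$\lambda^1=\frac{\beta}{1+\beta},\qquad p^1=-\beta e_1+\beta e_1=0,$$
and $p^3=0$ by symmetry.

No agent ever moves, whatever $\sigma$ and the step sizes may be. Hence $\phi(x_k)=\Phi+2t^2$ for all $k$, which contradicts (8) when $2t^2>c$. For larger $t$, even the bound $\Phi+nc$ fails.

The argument in [1, Appendix A] has two gaps. It passes from an inequality for $\phi$ to one for each $\phi^i$, although $\phi^i$ also changes when neighbours move. It also argues only that a potential above its threshold does not increase, which does not force it to reach the threshold.

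**Example 2** (Failure of [1, Theorem 1]). Let $f(x)=\frac12\|x\|^2$, so that $L=1$, and take the complete graph on agents at $0,e_1,e_2,5e_1$. At the origin the gradient vanishes, while (3) gives $(\frac32,\frac12)$. The error is $\sqrt{5/2}$, but the pair $e_1,e_2$ has $\delta_{jl}=\sqrt2$.

**Example 3** (The constant in [1, Proposition 1]). For a gradient oracle with error at most $\bar\delta$, that proposition claims a neighbourhood of size
$$M=\frac{\eta}{2\alpha s^2}+\frac{\bar\delta^2}{4s^2}.$$
Take $f(x)=\frac12\|x\|^2$, $\alpha=\frac12$ and the oracle $p(x)=x-e_1$, so that $s=\bar\delta=1$. The iterates converge to $e_1$, at distance $1$ from the minimiser, while $M=\eta+\frac14<1$ for small $\eta$. Thus $M$ bounds neither the distance nor its square. Appendix B shows that $4M$ bounds the squared distance asymptotically, and this example shows that the factor $4$ cannot be reduced.

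## VI. CONCLUSION

The weighting rule of [1] can leave a network at rest above its prescribed formation level. If each agent's departure from the formation gradient is capped, the excess over that level contracts at every step. This recovers the claimed bound with a rate, and the network still tracks the minimisers. For the unmodified rule we have obtained only Corollary 1, and we have not determined its best possible ultimate bound.

## APPENDIX

### A. Proof of Theorem 2

Suppose $x_k\in S$, as is true for $k=0$. Using in turn (2) with $\alpha_k^iL_\phi\le1$, then (5), (11) and (9), we have
$$
\begin{aligned}
\phi(x_{k+1})-\phi(x_k)
&\le\sum_i\frac{\alpha_k^i}{2}\Big(\|p_k^i\|^2-2\langle g_k^i,p_k^i\rangle\Big)\\
&=\sum_i\frac{\alpha_k^i}{2}\Big(\|\lambda_k^iq_k^i\|^2-\|g_k^i\|^2\Big)\\
&\le\frac{a_k}{2}\Big(2\mu(\Phi-b)-\|\nabla\phi(x_k)\|^2\Big)\\
&\le-\mu a_k\big(\phi(x_k)-\Phi\big).
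\end{aligned}
$$
Since $0<\mu a_k\le1$, this bounds $\phi(x_{k+1})$ by a convex combination of $\phi(x_k)$ and $\Phi$. Hence $x_{k+1}\in S$, and (12) follows by induction. The product in (12) is at most $\exp(-\mu\sum_{m<k}a_m)$, which gives (8) when the series diverges. ∎

### B. Proof of Proposition 1

By Theorem 2 with $a_k=\alpha$, we may restrict attention to $k\ge k_0$, where $\phi(x_k)\le\Phi+c$. Let $\bar x_k$ be the centroid, and put
$$h_k=f_k(\bar x_k)-f_k^*,\qquad G_k=\|\nabla f_k(\bar x_k)\|.$$
Applying (2) to $\phi\ge0$ with $y=x-\nabla\phi(x)/L_\phi$ gives $\|\nabla\phi\|^2\le2L_\phi\phi$. Therefore $\|q_k^i-\nabla f_k(\bar x_k)\|\le E$. Since $r^2\le2\mu\Phi\le E^2$, every weight lies in $[r/(G_k+E),1]$, and so does their mean $\bar\lambda_k$.

Translation invariance gives $\sum_ig_k^i=0$. Thus $\bar x_{k+1}=\bar x_k-\alpha\bar\lambda_k\bar q_k$, where $\bar q_k$ is a convex combination of the $q_k^i$ and so is within $E$ of $\nabla f_k(\bar x_k)$. Completing the square as in Appendix A and using Assumption 4, we obtain
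$$h_{k+1}-h_k\le\eta+\frac{\alpha\bar\lambda_k}{2}(E^2-G_k^2). \tag{14}$$

Let $H=(E+4\eta/(\alpha r))^2/(2s)$. If $h_k\ge H$, Assumption 3 gives $G_k\ge E+4\eta/(\alpha r)$, and the right side of (14) is at most
$$\eta-\frac{\alpha r}{2}(G_k-E)\le-\eta.$$
In every case it is at most $\eta+\alpha E^2/2$. Hence $h_k$ falls below $H$ in finite time and never afterwards exceeds $H+\eta+\alpha E^2/2$.

Bound (13) now follows from the quadratic growth inequality [4],
$$\operatorname{dist}(x,\mathcal X_k^*)^2\le\frac2s\big(f_k(x)-f_k^*\big). \tag{15}$$
For completeness we prove it by the standard slope argument, cf. [10]. Let $\psi=\sqrt{f_k-f_k^*}$ and $0<\tau<\sqrt{s/2}$, and let $y$ minimise the continuous coercive function $\psi(y)+\tau\|y-x\|$. If $\psi(y)>0$, minimality gives $\|\nabla\psi(y)\|\le\tau$, whereas Assumption 3 gives $\|\nabla\psi(y)\|\ge\sqrt{s/2}$. So $y\in\mathcal X_k^*$ and $\tau\|y-x\|\le\psi(x)$. Letting $\tau\uparrow\sqrt{s/2}$ proves (15). ∎

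Finally, consider a single agent whose gradient oracle has error at most $\bar\delta$, with $\alpha\le\min(1/L,1/s)$. Then (14) holds with $\bar\lambda_k=1$ and $E=\bar\delta$. Assumption 3 turns it into the recursion of [1, Appendix B],
$$h_{k+1}\le(1-\alpha s)h_k+\eta+\frac{\alpha\bar\delta^2}{2}.$$
Summing the geometric series and applying (15) gives $\limsup_k\operatorname{dist}(x_k,\mathcal X_k^*)^2\le4M$, as stated in Example 3.
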